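\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\unif}{\mathcal{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\eps}{\epsilon}
\newcommand{\regret}{\textsc{Regret}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\begin{document}
\title{Oracle-Efficient Smoothed Online Learning\\ by Leaving One Hint Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Haghtalab, Han, Shetty and Yang~\cite{HHSY22}. Their theorem says that following the leader, perturbed by randomly labeled uniform samples, has regret $\widetilde O(\min\{\sqrt{Td\sigma^{-1/2}},\sqrt{T(d|\cX|)^{1/2}}\})$ against adaptive $\sigma$-smooth adversaries, for any class of VC dimension $d$ on a domain $\cX$. We charge each round to the value of one more sample, and we bound that value by a leave-one-out average weighted by the adversary's density. No coupling, total variation estimate, ghost sample or Poissonization is needed. The only imported result is the classical $O(\sqrt{dm})$ bound on Rademacher complexity, which the original proof also uses. The argument removes all logarithmic factors. It also applies unchanged to real-valued classes with Lipschitz losses, where it improves the bound $\widetilde O(\sqrt{Td\sigma^{-1}})$ of~\cite{HHSY22} to $O(\sqrt{Td\sigma^{-1/2}})$.
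\end{abstract}

\section{Introduction}

An oracle for empirical risk minimization (ERM) does not suffice for efficient online learning against a worst-case adversary~\cite{HK16}. It does suffice if the adversary is \emph{smoothed}, so that each instance has conditional density at most $1/\sigma$ with respect to the uniform distribution~\cite{HHSY22,BDGR22}. The main theorem of Haghtalab, Han, Shetty and Yang~\cite[Theorem~4.2]{HHSY22} obtains regret $\widetilde O(\sqrt{dT}\,\sigma^{-1/4})$ with a very simple algorithm: add a Poisson number of randomly labeled uniform points, called \emph{hints}, to the history, and call the oracle once.

The analysis is much longer than the algorithm. It splits the stability of the learner into a total variation distance and a generalization error. The first is bounded through the independence of Poisson counts and Ingster's $\chi^2$ method. The second is bounded through a strengthened coupling lemma, a division of the hints into blocks, and symmetrization. Small domains need a separate stability argument. This note addresses the question
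\begin{quote}
\centering\emph{how much of this machinery does the theorem require?}
\end{quote}
We show that the exchangeability of the hints can replace all of it.

\subsection{Main Results}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem class & Oracle calls per round & Bound in \cite{HHSY22} & Bound here & Reference\\
\midrule
Binary & 1 (ERM) & $\widetilde O(\sqrt{Td\sigma^{-1/2}})$ & $O(\sqrt{Td\sigma^{-1/2}})$ & Thm~\ref{thm:main}\\
Binary, finite domain & 1 (ERM) & $O(\sqrt{T(d|\cX|)^{1/2}})$ & $O(\sqrt{T(d|\cX|)^{1/2}})$ & Thm~\ref{thm:main}\\
Real-valued, proper & 1 (optimizer) & --- & $O(\sqrt{Td\sigma^{-1/2}})$ & Thm~\ref{thm:real}(a)\\
Real-valued & 2 (optimal value) & $\widetilde O(\sqrt{Td\sigma^{-1}})$ & $O(\sqrt{Td\sigma^{-1/2}})$ & Thm~\ref{thm:real}(b)\\
\bottomrule
\end{tabular}
\caption{Expected regret over $T$ rounds for VC or pseudo-dimension $d$, omitting the Lipschitz constant.}
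\label{table}
\end{table}

\paragraph{Binary classification.}
We prove \cite[Theorem~4.2]{HHSY22} for the same algorithm, tuning, oracle and adversaries. Both branches of the bound come from one argument and carry no logarithms. The oracle may break ties arbitrarily, and the Poisson number of hints may be replaced by a fixed number.

\paragraph{Real-valued functions.}
The proof uses only that the loss is Lipschitz, so it also gives a proper learner for regression, without convexity. A few more lines recover the regression theorem \cite[Theorem~4.1]{HHSY22} and show that its algorithm reaches the rate $\sigma^{-1/4}$ when it draws fewer hints. Table~\ref{table} compares the bounds.

\subsection{Technical Overview}

\paragraph{Working with optimal values.}
We never compare the distributions of two leaders. We follow only the optimal \emph{value} of the perturbed objective. The cost of a round with instance $x$ is at most twice the average gain in this value from adding $x$ as a hint with a random label (Lemma~\ref{lem:round}). This inequality is deterministic, and the adversary's label does not appear in the upper bound.

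\paragraph{Leaving one hint out.}
An instance with density $w$ is a uniform instance carrying the weight $w$. After this change of measure the new hint is exchangeable with the old ones, so we can average over which hint is the new one. The gain from each hint is at most the term it contributes to the objective of the leader. Since one leader serves for all hints, the sum of the weighted gains is at most a weighted Rademacher supremum (Lemma~\ref{lem:loo}). The history does not appear in this bound, so adaptivity causes no difficulty.

With $n$ hints, each round then costs $O(\sqrt{d/(\sigma n)})$ and the perturbation costs $O(\sqrt{dn})$ once. The choice $n=T/\sqrt\sigma$ balances the two.

\subsection{Related works}

\paragraph{Smoothed online learning.}
The model goes back to~\cite{RST11}, and its statistical rates for VC classes were found in~\cite{HRS21} by a coupling argument. Concurrently with~\cite{HHSY22}, Block, Dagan, Golowich and Rakhlin~\cite{BDGR22} obtained oracle-efficient regret $\widetilde O(\sqrt{dT/\sigma})$. Bhatt, Haghtalab and Shetty~\cite{BHS23} carried the analysis of~\cite{HHSY22} over to the logarithmic loss, keeping both Ingster's method and the coupling. We know of no earlier proof of the $\sigma^{-1/4}$ bound other than the original one.

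\paragraph{Unknown base measures.}
Recent work perturbs the observed instances with Gaussian weights. Buzaglo and Hazan~\cite{BH26} obtain regret $\widetilde O(\sqrt{dT})$ for i.i.d.\ instances, and Voitovych, Block, Rakhlin and Shetty~\cite{VBRS26} obtain $\widetilde O(d\sqrt{T/\sigma})$ for smoothed ones. These results concern a harder problem, in which the learner cannot sample hints, and they do not imply the theorem considered here.

\paragraph{Origins of the techniques.}
Our potential is the usual one for follow-the-perturbed-leader~\cite{KV05}, and it is the relaxation of~\cite{HHSY22} without the drift term. The closest precedent for Lemma~\ref{lem:loo} is \cite[Lemma~4.6]{HHSY22}. There the new example is exchanged with hints selected by rejection sampling, in order to bound one of the two stability terms. We weight the hints instead of selecting them, and apply the exchange to optimal values, which bounds the whole cost of the round.

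Leave-one-out averaging is classical~\cite{HLW94}, and for a Poisson sample our identity is a form of Mecke's equation~\cite{LP17}. Testing one maximizer in all the leave-one-out problems is the standard way to show that a supremum is self-bounding~\cite{BLM13}. The argument can also be seen as a discrete analogue of the bound on the Hessian of a Gaussian-smoothed maximum in~\cite{ALST14}. A weighted Rademacher process appears in~\cite{BH26} too, where it bounds disagreement on the observed instances. The two-call prediction rule in Section~\ref{sec:real} and its potential come from~\cite{RSS12,HHSY22}.

\section{Preliminaries}

Let $\cH\subseteq[-1,1]^{\cX}$ have pseudo-dimension $d\ge1$, and let $l:[-1,1]^2\to[0,1]$ be $G$-Lipschitz in its first argument. In \emph{binary classification}, hypotheses and labels take values in $\{\pm1\}$ and $d$ is the VC dimension. The zero-one loss is then $l(a,y)=(1-ay)/2$, so $G=1/2$. As usual, we take all suprema to be measurable.

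\subsection{Smoothed Online Learning}

Let $\unif$ be the uniform distribution on $\cX$. In round $t$ the adversary, knowing the entire past, chooses a law for $(x_t,y_t)$ under which $x_t$ has a density $w_t\le1/\sigma$ with respect to $\unif$. The learner sees $x_t$, predicts $\hy_t$, and then sees $y_t$. The moves are simultaneous: given the past, $(x_t,y_t)$ is independent of the learner's randomness in round $t$. We write
\[
L_t(h)=\sum_{\tau\le t}l(h(x_\tau),y_\tau),\qquad
\regret(T)=\sum_{t=1}^T l(\hy_t,y_t)-\inf_{h\in\cH}L_T(h),\qquad
\kappa=\min\Big\{\frac1\sigma,\frac{|\cX|}{d}\Big\},
\]
where $|\cX|$ may be infinite. Since $d\le|\cX|$, we have $\kappa\ge1$. With $\kappa=1/\sigma$, the proofs below hold for any base measure that the learner can sample.

\subsection{Hints and Offline Optimization}

A \emph{random hint} is a pair $(z,\eps)$, where $z\sim\unif$ and $\eps$ is an independent uniform sign. Distinct random hints are independent. For a bounded function $L:\cH\to\mathbb R$ and a finite multiset $S$ of pairs in $\cX\times\{\pm1\}$, define
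\begin{equation}\label{eq:V}
V_L(S)=\sup_{h\in\cH}\Big\{G\sum_{(z,\eps)\in S}\eps h(z)-L(h)\Big\}.
\end{equation}
A \emph{leader} for $(L,S)$ is a hypothesis attaining this supremum. We write $S+(x,\eps)$ for $S$ with one pair added.

In binary classification $G\eps h(z)=\frac12-l(h(z),\eps)$. The leaders for $(L_{t-1},S)$ are therefore exactly the empirical risk minimizers on the history together with $S$, and one ERM call returns a leader. For real-valued classes, the oracle of \cite[Definition~2.2]{HHSY22}, with the linear loss $-\eps h(z)/2$ on hints, returns the number $-V_{L_{t-1}}(S)/(2G)$. We call it the \emph{value oracle}.

\subsection{Rademacher Complexity}

We import one textbook result. It follows from Dudley's entropy integral and the covering number bound for VC-subgraph classes \cite[Corollary~2.2.8 and Theorem~2.6.7]{VW96}.

\begin{fact}\label{fact}
There is an absolute constant $C\ge1$ such that, for all $m\ge0$, all $z_1,\dots,z_m\in\cX$ (not necessarily distinct) and independent uniform signs $\eps_i$,
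\[
\Ex\sup_{h\in\cH}\sum_{i=1}^m\eps_ih(z_i)\le C\sqrt{dm}.
\]
\end{fact}

For binary classes, chaining serves only to avoid a logarithm: the lemmas of Sauer and Massart give the same bound with $\sqrt{2\log(m+1)}$ in place of $C$. For a probability density $w$ with respect to $\unif$ and $m$ random hints $(z_i,\eps_i)$, we set
\[
\Rad_m(w)=\Ex\sup_{h\in\cH}\sum_{i=1}^m w(z_i)\,\eps_ih(z_i).
\]

\section{Oracle-Efficient Smoothed Online Learning}

Algorithm~\ref{alg} below is \cite[Algorithm~2]{HHSY22}, with the same value of $n$.

\begin{theorem}[Classification]\label{thm:main}
In binary classification against any adaptive $\sigma$-smooth adversary, Algorithm~\ref{alg} satisfies
\[
\Ex[\regret(T)]\le\frac{3C}{2}\min\Big\{\sqrt{Td\sigma^{-1/2}},\ \sqrt{T(d|\cX|)^{1/2}}\Big\}.
\]
It is proper and makes one ERM call per round. With probability at least $1-T(e/4)^T$, the input to the call in every round $t$ has length at most $t+2T/\sqrt\sigma$. The same holds if the number of hints is fixed at $\lfloor n\rfloor$.
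\end{theorem}

\begin{theorem}[Regression]\label{thm:real}
For a real-valued class, a $G$-Lipschitz loss and any adaptive $\sigma$-smooth adversary:
\begin{enumerate}
\item[(a)] Given an oracle that returns a leader, Algorithm~\ref{alg} has expected regret at most $3CG\sqrt{dT}\,\kappa^{1/4}$.
\item[(b)] For each integer $K\ge1$, the rule~\eqref{eq:playout} makes two calls per round to the value oracle, on inputs of length at most $2KT$. Its expected regret is at most $2CG\sqrt{dT}\,\big(\sqrt K+1/\sqrt{\sigma K}\big)+G$.
\end{enumerate}
\end{theorem}

With $K=\lceil100\log T/\sigma\rceil$, the rule~\eqref{eq:playout} is \cite[Algorithm~1]{HHSY22}, and part~(b) gives their bound $\widetilde O(G\sqrt{dT/\sigma})$. With $K=\lceil\sigma^{-1/2}\rceil$ it gives $O(G\sqrt{dT}\,\sigma^{-1/4})$.

Every distribution on a finite domain is $1/|\cX|$-smooth, and a transductive learner can take $\cX$ to be the set of at most $T$ announced instances. So Theorem~\ref{thm:main} also yields \cite[Corollary~4.3]{HHSY22}.

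\begin{corollary}[Worst-case adversaries]
In binary classification, one ERM call per round suffices for expected regret $O(\sqrt{T(d|\cX|)^{1/2}})$ on a finite domain, and $O(T^{3/4}d^{1/4})$ in transductive learning.
\end{corollary}

\subsection{Following the Perturbed Leader}\label{sec:ftpl}

\begin{algorithm}[ht]
\caption{Follow the leader perturbed by random hints \cite{HHSY22}}\label{alg}
\DontPrintSemicolon
$n\gets T\sqrt\kappa=\min\{T/\sqrt\sigma,\ T\sqrt{|\cX|/d}\}$\;
\For{$t\gets1$ \KwTo $T$}{
Draw a fresh $N\sim\mathrm{Poi}(n)$ and a fresh multiset $S_t$ of $N$ random hints.\;
Ask the oracle for a leader $h_t$ for $(L_{t-1},S_t)$.\;
Predict $\hy_t=h_t(x_t)$.\;
}
\end{algorithm}

We prove Theorems~\ref{thm:main} and~\ref{thm:real}(a) together. The quantity to control is the average gain from adding $x$ as a hint with a random label,
\[
\Delta_L(S,x)=\frac12\sum_{\eps=\pm1}\big[V_L(S+(x,\eps))-V_L(S)\big].
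\]

\begin{lemma}[Cost of a round]\label{lem:round}
Let $\hh$ be any leader for $(L,S)$, let $(x,y)$ be any example, and let $L'(h)=L(h)+l(h(x),y)$. Then
\[
l(\hh(x),y)+V_{L'}(S)-V_L(S)\le2\Delta_L(S,x).
\]
\end{lemma}

\begin{lemma}[Gain from a hint]\label{lem:loo}
Fix $L$ and $m\ge1$. If $S$ consists of $m-1$ random hints and $x$ is an independent point with density $w$, then $\Ex\Delta_L(S,x)\le G\,\Rad_m(w)/m$.
\end{lemma}

\begin{lemma}[Weighted complexity]\label{lem:rad}
Every density $w\le1/\sigma$ satisfies $\Rad_m(w)\le C\sqrt{d\kappa m}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:real}(a)]
Let $\Phi_t=\Ex_S V_{L_t}(S)$, where $S$ is distributed like $S_t$ and is independent of the game. Fact~\ref{fact} gives $\Phi_0\le CG\sqrt d\,\Ex\sqrt N$. The sum over hints in~\eqref{eq:V} has mean zero for each fixed $h$, so $\Phi_T\ge-\inf_hL_T(h)$.

Given the past, $L_{t-1}$ and $w_t$ are fixed and $S_t$ is independent of $(x_t,y_t)$. Take expectations in Lemma~\ref{lem:round}, and apply Lemmas~\ref{lem:loo} and~\ref{lem:rad} conditionally on $N$, with $m=N+1$. This gives
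\[
\Ex\big[l(\hy_t,y_t)+\Phi_t-\Phi_{t-1}\big]\le2\Ex\Delta_{L_{t-1}}(S_t,x_t)\le2CG\sqrt{d\kappa}\,\Ex\frac1{\sqrt{N+1}}.
\]
For $N\sim\mathrm{Poi}(n)$ we have $\Ex N\le n$ and $\Ex\frac1{N+1}=\frac{1-e^{-n}}n\le\frac1n$. Both upper bounds also hold for $N=\lfloor n\rfloor$. Summing over $t$ and using Jensen's inequality,
\[
\Ex[\regret(T)]\le CG\sqrt{dn}+2CGT\sqrt{d\kappa/n}=3CG\sqrt{dT}\,\kappa^{1/4}.
\]
For $G=1/2$ this is the bound of Theorem~\ref{thm:main}. Finally, $\Pr[N\ge2n]\le4^{-n}\Ex2^N=(e/4)^n$ and $T\le n\le T/\sqrt\sigma$. A union bound over the rounds gives the claim about input lengths.
\end{proof}

\subsubsection{Charging a Round to a Hint: Proof of Lemma~\ref{lem:round}}

For any prediction $a\in[-1,1]$, the Lipschitz condition gives $l(a,y)-l(h(x),y)\le\max_{\eps=\pm1}G\eps\,(h(x)-a)$. Add the objective in~\eqref{eq:V} to both sides and take the supremum over $h$:
\begin{equation}\label{eq:max}
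l(a,y)+V_{L'}(S)-V_L(S)\le\max_{\eps=\pm1}A_\eps,\qquad A_\eps=V_L(S+(x,\eps))-V_L(S)-G\eps a.
\end{equation}
For every $a$ we have $A_{+1}+A_{-1}=2\Delta_L(S,x)$. If $a=\hh(x)$, then both $A_\eps$ are nonnegative, because $\hh$ is a candidate in the supremum defining $V_L(S+(x,\eps))$. Their maximum is then at most their sum. \qed

\subsubsection{Leaving One Hint Out: Proof of Lemma~\ref{lem:loo}}

Let $U$ consist of $m$ random hints $(z_i,\eps_i)$, and let $U_{-i}$ be $U$ without the $i$th hint. By a change of measure from $x$ to $z_m$, and then by exchangeability,
\[
\Ex\Delta_L(S,x)=\Ex\Big[w(z_m)\big(V_L(U)-V_L(U_{-m})\big)\Big]
=\frac1m\Ex\sum_{i=1}^mw(z_i)\big(V_L(U)-V_L(U_{-i})\big).
\]
Let $g$ be a leader for $(L,U)$. Using $g$ as a candidate in $V_L(U_{-i})$ shows that $V_L(U)-V_L(U_{-i})\le G\eps_ig(z_i)$ for every $i$. Since $w\ge0$, the last sum is at most
\[
G\sum_{i=1}^mw(z_i)\eps_ig(z_i)\le G\sup_{h\in\cH}\sum_{i=1}^mw(z_i)\eps_ih(z_i).
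\]
(If there is no leader, take $g$ within $\delta$ of the supremum and let $\delta\to0$.) The right side has expectation $G\,\Rad_m(w)$. \qed

\subsubsection{Removing the Weights: Proof of Lemma~\ref{lem:rad}}

Write $w(z)=\int_0^{1/\sigma}\mathbf 1\{w(z)>u\}\,du$ and $p(u)=\unif(w>u)$, so that $\int_0^{1/\sigma}p(u)\,du=1$. The expected number of $i$ with $w(z_i)>u$ is $mp(u)$. By Fact~\ref{fact} with Jensen's inequality, and then by Cauchy--Schwarz,
\[
\Rad_m(w)\le\int_0^{1/\sigma}\Ex\sup_{h\in\cH}\sum_{i:\,w(z_i)>u}\eps_ih(z_i)\,du
\le C\int_0^{1/\sigma}\sqrt{dm\,p(u)}\,du\le C\sqrt{dm/\sigma}.
\]
If $\cX$ is finite, then $\sum_xw(x)=|\cX|$. Grouping equal points and computing second moments, we also get
\[
\Rad_m(w)\le\sum_{x\in\cX}w(x)\Ex\Big|\sum_{i:\,z_i=x}\eps_i\Big|\le\sum_{x\in\cX}w(x)\sqrt{m/|\cX|}=\sqrt{m|\cX|}.
\]
The smaller of the two bounds is at most $C\sqrt{d\kappa m}$. \qed

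\medskip
This completes the proof of the main theorem.

\subsection{Real-Valued Functions with a Value Oracle}\label{sec:real}

In round $t$, draw a fresh multiset $S_t$ of $K(T-t)$ random hints, let $2S_t$ contain two copies of each, and predict
\begin{equation}\label{eq:playout}
\hy_t=\frac{V_{L_{t-1}}(2S_t+(x_t,+1))-V_{L_{t-1}}(2S_t+(x_t,-1))}{2G}.
\end{equation}
The two objectives differ by at most $2G$, so $\hy_t\in[-1,1]$. Each oracle input has length $t+2K(T-t)\le2KT$.

\begin{proof}[Proof of Theorem~\ref{thm:real}(b)]
Write $L=L_{t-1}$ and apply~\eqref{eq:max} to the multiset $2S_t$. The choice $a=\hy_t$ makes $A_{+1}=A_{-1}$, so
\[
l(\hy_t,y_t)+V_{L_t}(2S_t)-V_L(2S_t)\le\Delta_L(2S_t,x_t)\le\Delta_{L/2}(S_t,x_t).
\]
The second inequality holds because $V_L(2S)=2V_{L/2}(S)$ and $V_L(2S+(x,\eps))\le V_{L/2}(S)+V_{L/2}(S+(x,\eps))$. For $t<T$, Lemmas~\ref{lem:loo} and~\ref{lem:rad} bound the expectation of the right side by $CG\sqrt{d/(\sigma K(T-t))}$. For $t=T$ the right side is at most $G$.

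Put $\Psi_t=\Ex V_{L_t}(2S_t)$, where $S_0$ consists of $KT$ random hints. Both $S_t$ and $S_{t-1}$ are independent of $L_{t-1}$, and $S_{t-1}$ has $K$ more hints. Jensen's inequality over the signs of these hints gives $\Ex V_{L_{t-1}}(2S_t)\le\Psi_{t-1}$. Moreover, $\Psi_T=-\Ex\inf_hL_T(h)$, and $\Psi_0\le2CG\sqrt{dKT}$ by Fact~\ref{fact}. Summing over $t$,
\[
\Ex[\regret(T)]\le2CG\sqrt{dKT}+CG\sqrt{\frac d{\sigma K}}\sum_{j=1}^{T-1}\frac1{\sqrt j}+G,
\]
and the last sum is at most $2\sqrt T$.
\end{proof}

\section{Discussion, Additional Results, and Open Problems}

\paragraph{Unbounded densities.}
Smoothness enters Section~\ref{sec:ftpl} only through Lemma~\ref{lem:rad}. The proof therefore extends to adversaries with bounded $\chi^2$-divergence from $\unif$, a case of the model of Block and Polyanskiy~\cite{BP23}.

\begin{proposition}
Suppose only that $\Ex_{z\sim\unif}w_t(z)^2\le B$ in every round. Then Algorithm~\ref{alg} with $n=T\sqrt{2B}$ has expected regret at most $3CG\sqrt{dT}\,(2B)^{1/4}$.
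\end{proposition}

\begin{proof}
It suffices to prove the bound of Lemma~\ref{lem:rad} with $\kappa=2B$. Fix $z_1,\dots,z_m$. Apply Fact~\ref{fact} to the list that repeats each $z_i$ exactly $\lfloor kw(z_i)^2\rfloor$ times, and let $\xi_i$ be the sum of the signs on these copies. The $\xi_i$ are independent and symmetric, so Jensen's inequality gives
\[
\Ex_\eps\sup_h\sum_i\eps_i\,(\Ex|\xi_i|)\,h(z_i)\le\Ex_\xi\sup_h\sum_i\xi_ih(z_i)\le C\Big(dk\sum_iw(z_i)^2\Big)^{1/2}.
\]
Divide by $\sqrt k$ and let $k\to\infty$, so that $\Ex|\xi_i|/\sqrt k\to\sqrt{2/\pi}\,w(z_i)$. Averaging over the $z_i$ yields $\Rad_m(w)\le C\sqrt{\pi dmB/2}\le C\sqrt{2Bdm}$.
\end{proof}

\paragraph{Lower bounds.}
For every choice of $n$, \cite[Theorem~5.1]{HHSY22} gives an instance on which Algorithm~\ref{alg} has regret $\Omega(\min\{T,\sqrt{dT}\,\kappa^{1/4}\})$. Together with the trivial bound $T$, Theorem~\ref{thm:main} thus determines the worst-case regret of this algorithm up to a constant factor. We have not revisited the lower bounds or the $K$-hint transductive results of~\cite{HHSY22}. In particular, our argument does not address their conjecture that no polynomial-time algorithm with an ERM oracle improves on the factor $\sigma^{-1/4}$.

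\end{document}
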